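# Complexity of Inference in Misspecified Latent Dirichlet Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Worst-case hardness results for Latent Dirichlet Allocation (LDA) leave room for the hope that inference is easy on natural documents. We determine how much of this hope survives when the prior is slightly wrong. Suppose that a document is generated by LDA with hyperparameter $\alpha_0$ and analyzed with the correct topics but with hyperparameter $\alpha$, and let $\delta=|\alpha-\alpha_0|$. First, we show that this moves the posterior mean by $O(\delta^2)$ in expected KL divergence, whatever the topics and the document length. If the document has linear length or the topics have anchor words, the posterior mean can be computed to squared Hellinger error $O(\delta^2)$ in polynomial time. Our main result is that this is optimal. For every $\alpha<1$, it is NP-hard *on typical documents* to reach error $c\delta^2$, or to sample from the posterior, even when both conditions hold. With $T$ topics, the hardness persists for $\delta$ as small as $T^{-1/2+\gamma}$, for any $\gamma>0$. It also extends to documents generated from any other law of independent topic weights with finite variance.

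## 1 Introduction

Latent Dirichlet Allocation [Blei et al., 2003] describes a document as a mixture of topics, and most of its applications begin by computing the posterior over the mixing proportions. Sontag and Roy [2011] studied the complexity of this step. They observed that the posterior is log-concave, and so can be sampled in polynomial time, when the Dirichlet hyperparameter satisfies $\alpha\ge1$. They also showed that sampling is NP-hard when $\alpha$ is exponentially small in the document length. The values used in practice lie in between.

Their paper asks two broader questions. Do naturally occurring instances differ from the ones built in reductions? And how much does the choice of prior bias inference? We show that the answer to the second question determines the answer to the first.

The simplest model of a natural document is one drawn from the very model used for inference. Such documents are special, because the proportions that generated them are themselves a sample from the posterior. This property is lost as soon as the prior is wrong, and no real corpus has exactly Dirichlet proportions. We therefore consider a very mild departure from the model. The topics are known exactly, the words are independent draws from a mixture of them, and the proportions are random and symmetric. Only the law of the proportions differs from the prior.

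We first bound the bias caused by a wrong hyperparameter, and give an algorithm whose error is of the same order as that bound. We then show that for every $\alpha<1$ it is NP-hard to improve on this error by more than a constant factor. The reduction chooses the topics, but it has no control over the document. In particular, worst-case sampling is NP-hard for every fixed $\alpha<1$, which closes the gap left by Sontag and Roy. Together the results give a classification. On typical documents of linear length, the posterior mean can be approximated to every constant accuracy in polynomial time exactly when $\alpha\ge1$ or the prior is correct, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 2 Inference up to the bias of the prior

There are $T$ known topics $\Psi_1,\dots,\Psi_T$, each a distribution over words. For a document $\mathbf w=(w_1,\dots,w_N)$, let $\psi_{it}=\Psi_t(w_i)$. Inference uses the symmetric Dirichlet prior with a fixed rational parameter $\alpha$, so that

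$$\Pr\nolimits_\alpha(\theta\mid\mathbf w)\propto\prod_{t=1}^T\theta_t^{\alpha-1}\prod_{i=1}^N\sum_{t=1}^T\theta_t\psi_{it}.\tag{1}$$

Equivalently, the topic assignments $z_1,\dots,z_N$ have posterior weight $\prod_i\psi_{iz_i}\prod_t(\alpha)_{n_t}$. Here $n_t$ counts the words assigned to $t$, and $(\alpha)_n=\alpha(\alpha+1)\cdots(\alpha+n-1)$. Given the assignments, $\theta$ is Dirichlet with parameters $\alpha+n_t$. We write $\mu_\alpha(\mathbf w)$ for the mean of (1).

Documents come from a *source*. This is a distribution $G$ on $[0,\infty)$ with mean one and finite variance, which can be sampled to any precision in polynomial time. We draw $x_1,\dots,x_T$ independently from $G$ and set $\theta^*=x/\sum_tx_t$ (uniform if the sum is zero). We then draw $N$ independent words from $\sum_t\theta^*_t\Psi_t$. The Gamma source of shape $\alpha_0$, denoted $\Gamma_{\alpha_0}$, is LDA with hyperparameter $\alpha_0$. Log-normal and spike-and-slab weights are other examples.

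The topics are *$p$-separable* if each has an anchor word, meaning a word that it emits with probability at least $p$ and that no other topic emits [Arora et al., 2012]. The value $p=0$ imposes no condition.

We measure error by $h^2(q,q')=\sum_t(\sqrt{q_t}-\sqrt{q'_t})^2$, which is at most both $\mathrm{KL}(q\|q')$ and $\|q-q'\|_1$. An algorithm is given the topics and a document drawn from the source.

- It is an *estimator with error $\epsilon$* if its output $\hat\mu$ satisfies $h^2(\hat\mu,\mu_\alpha(\mathbf w))\le\epsilon$ with probability at least $2/3$, over the document and its own coins.
- It is a *weak sampler* if the total variation distance between its output and (1), averaged over documents, is at most $0.99$. Here each $\theta_t$ is rounded to $T$ bits.

The guarantee must hold for every choice of topics and length in the class under discussion.

### 2.1 A wrong hyperparameter causes bounded bias

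Let $U$ be the uniform distribution on topics. For a distribution $q$ on topics, let $\mathcal B_i(q)$ be its Bayes update by word $i$, so that $\mathcal B_i(q)_t\propto q_t\psi_{it}$. Let $\mathbf w_{-i}$ be the document with word $i$ removed. The posterior of $z_i$ is $\mathcal B_i(\mu_\alpha(\mathbf w_{-i}))$, and therefore

$$\mu_\alpha(\mathbf w)=\frac{T\alpha\,U+\sum_{i}\mathcal B_i(\mu_\alpha(\mathbf w_{-i}))}{T\alpha+|\mathbf w|}.\tag{2}$$

Let $\mu^{(L)}$ be the result of expanding (2) to depth $L$ and substituting $U$ at the bottom. Thus $\mu^{(0)}=U$, and $\mu^{(N)}=\mu_\alpha$ on documents of length $N$. Define

$$D=\frac{\alpha}{\alpha_0}-1-\log\frac{\alpha}{\alpha_0},\qquad \rho=\frac{(1-p)N}{T\alpha_0+N}.$$

For fixed $\alpha$, and $\alpha_0$ in a compact subset of $(0,\infty)$, we have $D=\Theta(\delta^2)$.

**Theorem 1.** *Let $\alpha,\alpha_0>0$, let the topics be $p$-separable with $p\ge0$, and draw $\mathbf w$ from $\Gamma_{\alpha_0}$. Then, for $0\le L\le N$,*

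$$\mathbb E\,\mathrm{KL}(\mu_{\alpha_0}\|\mu_\alpha)\le D,\qquad \mathbb E\,\mathrm{KL}(\mu_{\alpha_0}\|\mu^{(L)})\le D+\rho^L/\alpha_0.$$

*Proof.* Let $e_l(m)=\mathbb E\,\mathrm{KL}(\mu_{\alpha_0}\|\mu^{(l)})$ for documents of length $m$, and let $g=T\alpha_0/(T\alpha_0+m)$. By (2), both distributions are mixtures of $m+1$ components. The divergence between their mixing weights is

$$g\log\frac{\alpha_0}{\alpha}+\log\frac{T\alpha+m}{T\alpha_0+m}\le g\log\frac{\alpha_0}{\alpha}+g\Big(\frac{\alpha}{\alpha_0}-1\Big)=gD.$$

Fix $\mathbf w_{-i}$, and put $q=\mu_{\alpha_0}(\mathbf w_{-i})$ and $q'=\mu^{(l-1)}(\mathbf w_{-i})$. The word $w_i$ has conditional law $\Psi q=\sum_tq_t\Psi_t$, so the chain rule gives

$$\mathbb E_{w_i}\mathrm{KL}(\mathcal B_iq\|\mathcal B_iq')=\mathrm{KL}(q\|q')-\mathrm{KL}(\Psi q\|\Psi q')\le(1-p)\,\mathrm{KL}(q\|q').$$

The last step is data processing. From a word one can simulate a channel that reveals the topic with probability $p$ and otherwise outputs a blank.

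By the log-sum inequality, $e_l(m)\le gD+(1-g)(1-p)\,e_{l-1}(m-1)$. Since $m\le N$, this implies

$$(e_l(m)-D)_+\le\rho\,(e_{l-1}(m-1)-D)_+.$$

The first claim follows because $e_0(0)=0$. The second follows because, by convexity, $e_0(m)\le\mathbb E\,\mathrm{KL}(\theta^*\|U)\le\log(T\,\mathbb E\|\theta^*\|_2^2)\le1/\alpha_0$. □

### 2.2 Polynomial-time inference for short documents or separable topics

We have $h^2(\mu^{(L)},\mu_\alpha)\le2h^2(\mu_{\alpha_0},\mu^{(L)})+2h^2(\mu_{\alpha_0},\mu_\alpha)$. Theorem 1 and Markov's inequality now give the following.

**Corollary 2.** *Let $0<\epsilon<1/\alpha_0$ and $L=\min\{N,\lceil(1-\rho)^{-1}\log(1/(\alpha_0\epsilon))\rceil\}$. For the source $\Gamma_{\alpha_0}$, the vector $\mu^{(L)}$ is an estimator with error $12D+6\epsilon$. It can be computed in $O(TN^L)$ arithmetic operations.*

If $N=O(T)$ or $p=\Omega(1)$, then $L$ is bounded for each fixed $\epsilon$. For fixed $\delta>0$, taking $\epsilon$ of order $D$ gives error $O(\delta^2)$ in polynomial time. For $\delta=0$, every constant accuracy is attainable.

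## 3 Inference beyond the bias of the prior

Running the recursion to greater depth eventually gives the exact answer, so the term $D$ in Corollary 2 may look like a weakness of the analysis. We now show that no efficient algorithm can remove it.

**Theorem 3.** *Fix $\alpha<1$, and suppose that $\mathrm{NP}\not\subseteq\mathrm{BPP}$.*

*(i) For every source $G\ne\Gamma_\alpha$ there is a $c>0$ such that no polynomial-time algorithm is a weak sampler or an estimator with error $c$. This holds even for $c$-separable topics and documents of length $N\le T/c$.*

*(ii) For $G=\Gamma_{\alpha_0}$ with $\alpha_0\in[\alpha/2,2]$ and $\alpha_0\neq\alpha$, one can take $c=c_\alpha\delta^2$, where $c_\alpha>0$ depends only on $\alpha$. This remains true if $\alpha_0$ is an efficiently computable function of $T$, provided that $\delta\ge T^{-1/2+\gamma}$ for some fixed $\gamma>0$.*

The reduction has three parts.

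1. A large set of *background topics* is arranged so that the wrong prior slightly underestimates the frequency of one word.
2. The cheapest way for the posterior to explain the excess is to put weight on a few *graph topics*, which the document in truth hardly uses.
3. Other word frequencies impose linear constraints on the graph topics. Subject to these, the prior favors a sparse solution, which encodes a large independent set.

### 3.1 Every wrong prior is biased on a pair of topics

A *pair* consists of two topics and has parameters $\lambda,\xi,\zeta$. Each topic emits its own anchor word with probability $\zeta$. Otherwise, topic 1 emits the word $\mathsf a$, while topic 2 emits $\mathsf a$ with probability $\xi$ and $\mathsf b$ with probability $1-\xi$.

Draw $x_1,x_2$ from $G$, let topic $t$ emit $n_t\sim\mathrm{Poisson}(\lambda x_t)$ words, and put $m=n_1+n_2$. Let $\hat n_1$ be the expected number of words assigned to topic 1 under the posterior with parameter $\alpha$. The *bias* of the pair is

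$$B=\mathbb E[\hat n_1-n_1]=\mathbb E[\hat n_1-m/2].$$

If $G=\Gamma_\alpha$, the posterior is the true conditional law, and $B=0$.

**Lemma 4.** *Let $\alpha<1$. If $G\ne\Gamma_\alpha$, there are positive rationals $\lambda,\xi,\zeta$ with $\zeta\lambda\le(1-\alpha)/4000$ and $B\ne0$. For $G=\Gamma_{\alpha_0}$ with $\alpha_0\in[\alpha/2,2]$, they can be chosen depending only on $\alpha$, so that $|B|=\Omega(\delta)$ and $B$ has the sign of $\alpha-\alpha_0$.*

*Proof.* For the first claim, begin with $\zeta=0$. Suppose the document has $a$ copies of $\mathsf a$ and $b$ copies of $\mathsf b$. Assigning $j$ of the former to topic 2 has weight $W_j=\binom aj\xi^j(\alpha)_{a-j}(\alpha)_{b+j}$. For $j<a$,

$$(j+1)W_{j+1}=\xi\,\frac{a-j}{\alpha+a-j-1}\,(\alpha+b+j)\,W_j\le\frac\xi\alpha(\alpha+b+j)\,W_j.\tag{3}$$

Let $\bar j$ be the posterior mean of $j$, so that $-B=\mathbb E\,\bar j-\xi\lambda$. Summing (3) shows that $\bar j\le2\xi(\alpha+n_2)/\alpha$ when $\xi\le\alpha/2$. As $\xi\to0$, we have $(a,b)\to(n_1,n_2)$. Dominated convergence and the case $j=0$ of (3) give

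$$\lim_{\xi\to0}\frac{-B}{\xi}=(\alpha+\lambda)\,\mathbb E\Big[\frac{n_1}{\alpha+n_1-1}\Big]-\lambda.\tag{4}$$

Put $f_G(y)=\mathbb E[x_1e^{-yx_1}]$. Then

$$\mathbb E\Big[\frac{n_1}{\alpha+n_1-1}\Big]=\int_0^1s^{\alpha-1}\,\mathbb E[n_1s^{n_1-1}]\,ds=\lambda^{1-\alpha}\int_0^\lambda(\lambda-y)^{\alpha-1}f_G(y)\,dy.$$

Expression (4) vanishes for every $\lambda$ when the source is $\Gamma_\alpha$. Suppose that it does so for $G$ as well. Then the convolution of $y^{\alpha-1}$ with the bounded continuous function $f_G-f_{\Gamma_\alpha}$ is zero. Taking Laplace transforms gives $f_G=f_{\Gamma_\alpha}$, and hence $G=\Gamma_\alpha$.

Thus (4) is nonzero for some $\lambda$, which by continuity can be taken rational. It follows that $B\ne0$ for a small rational $\xi$. Finally, making $\zeta$ positive does not change the posterior of a document without anchors. It therefore changes $B$ by at most $\zeta\,\mathbb Em^2$, and any small enough $\zeta$ will do.

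For the second claim, take $\xi=1/2$. Write $B=\sum_m\Pr(m)B_m$, where $B_m=\mathbb E[\hat n_1\mid m]-m/2$. Given $m$, the true topics, listed in random order, follow a two-color Pólya urn with parameter $\alpha_0$. Hence $B_0=B_1=0$, and every $B_m$ vanishes when $\alpha_0=\alpha$. The urn's predictive probabilities $(\alpha_0+i)/(2\alpha_0+j)$ are 1-Lipschitz in $\alpha_0$, so $|B_m|\le m^2\delta$.

For $m=2$ and $\zeta=0$, the values of $\hat n_1$ on the documents $\mathsf{aa}$, $\mathsf{ab}$ and $\mathsf{bb}$ are

$$P=\frac{12\alpha+8}{9\alpha+5}>\frac43,\qquad Q=\frac{2\alpha}{3\alpha+1}<\frac23,\qquad 0.$$

The mean of $\hat n_1$ is $5P/8+Q/4$ if the two true topics agree, and $(P+Q)/2$ if they differ. Therefore

$$B_2=\Big(\frac{\alpha_0+1}{2\alpha_0+1}-\frac{\alpha+1}{2\alpha+1}\Big)\frac{P-2Q}{8}.$$

For $\zeta>0$ the same formula holds, with the last factor replaced by a continuous function of $\zeta$. So for small $\zeta$ we have $|B_2|=\Omega(\delta)$, with the sign of $\alpha-\alpha_0$. As $\lambda\to0$, we have $\Pr(m=2)=\Theta(\lambda^2)$ and $\sum_{m\ge3}m^2\Pr(m)=O(\lambda^3)$, uniformly in $\alpha_0$. The term $m=2$ therefore dominates for small $\lambda$. □

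We call the underestimated topic of the pair *marked*. This is topic 1 if $B<0$, and topic 2 otherwise.

### 3.2 Constructing the topics

**Parameters.** Fix a pair from Lemma 4. Let $V$ be one plus the value of $\mathbb Em^2$ for a pair with rate $2\lambda$. In case (ii), take the maximum over $\alpha_0$. Set

$$\Delta=\frac{|B|}{4(\alpha+\lambda)},\qquad c_1=\frac{\alpha^2}{256V},\qquad C_0=\frac{23000}{1-\alpha}.$$

Let $H$ be a graph with $d$ vertices, edge set $E$ and independence number $\mathrm{OPT}$. Choose an integer $n=d^{O(1)}$ and a positive rational $\eta$ such that

$$\eta\le\frac{c_1\Delta}{32(1+2\lambda)},\qquad \eta^2n\ge d^{2C_0+4}.\tag{5}$$

In case (i), $\eta$ is a constant. In case (ii), it is a constant multiple of $\delta$. Below we will have $T\le3n$, so the assumption $\delta\ge T^{-1/2+\gamma}$ makes a polynomial $n$ sufficient. Note that $4\eta\le\Delta\le1/4$.

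The document length is $N=\lceil n/\eta^2\rceil$, and we put $\kappa=2\lambda n/N\le1/2$. From now on $d$ is assumed to be large, and $O_P$ denotes a bound in probability as $d\to\infty$.

**Graph topics.** Let $k=d^2$. Each vertex $r$ has $k$ *copies* $(r,1),\dots,(r,k)$ and a slack topic $r'$. Each edge $e$ has a slack topic $e$. There is also one spare topic $0$. This makes $J=dk+d+|E|+1\le2d^3$ graph topics. Let $u=1/(2J)$. For a distribution $\phi$ on graph topics, consider the forms

$$\phi_{r,j}-\phi_{r,1}\ \ (j\ge2),\qquad \phi_{r,1}+\phi_{r'}-u,\qquad \phi_{r,1}+\phi_{s,1}-\phi_e-u\ \ (e=rs\in E).\tag{6}$$

Call them $F_1,\dots,F_K$, where $K<J$, and let $\|F(\phi)\|=\max_v|F_v(\phi)|$. Writing $u$ as $u\sum_t\phi_t$ makes each form linear, with coefficients $F_{vt}\in[-2,2]$.

**Word distributions.** Add $n$ pairs of background topics, so that $T=2n+J$. Every topic divides its probability among three kinds of words.

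- With probability $\kappa$ it emits a *private* word. A background topic does so as in Section 3.1, with a separate vocabulary for each pair. A graph topic emits its own anchor with probability $\zeta$, and otherwise a word $\star$ shared by the graph topics.
- It emits a word of *test* $0$ with probability $1/4$, and a word of each test $v=1,\dots,K$ with probability $1/(4K)$. Test $v$ has two words $v^+$ and $v^-$, which topic $t$ chooses with probabilities $(1\pm c_{vt})/2$.
- Otherwise it emits a filler word common to all topics.

The coefficients of the tests are as follows.

| Topic $t$ | $c_{0t}$ | $c_{vt}$ for $v\ge1$ |
|---|---|---|
| graph | $1/2$ | $F_{vt}/4$ |
| marked background | $\eta/2$ | $0$ |
| unmarked background | $0$ | $0$ |

These topics are $\zeta\lambda\eta^2$-separable, and $N\le T/\eta^2$.

**The posterior.** Write $\theta=(\beta\phi,(1-\beta)\vartheta)$. Here $\beta$ is the total weight of the graph topics, while $\phi$ and $\vartheta$ are the proportions within the graph and the background. Under the prior, these three are independent. Let $\pi$ be the share of the marked topics in $\vartheta$. The contrasts $\ell_v=\sum_t\theta_tc_{vt}$ are

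$$\ell_0=\tfrac12\big(\beta+(1-\beta)\eta\pi\big),\qquad \ell_v=\tfrac14\beta F_v(\phi)\quad(v\ge1).$$

Suppose that test $v$ occurs $Y_v$ times, with average sign $y_v$. Let $\Lambda_v$ be its binomial likelihood, divided by the value at $\ell_v=y_v$. Since $|\ell_v|\le1/2$, Pinsker's inequality and the bound $\mathrm{KL}\le\chi^2$ give

$$\exp\big(-\tfrac43Y_v(y_v-\ell_v)^2\big)\le\Lambda_v\le\exp\big(-\tfrac12Y_v(y_v-\ell_v)^2\big).\tag{7}$$

Let $N_{\rm b}$ and $N_{\rm g}$ count the private words of the background and of the graph, and let $N_t$ count the anchor of graph topic $t$. Let $\nu$ be the LDA posterior of $\vartheta$ given only the background's private words. The full posterior is proportional to

$$\nu(d\vartheta)\cdot\beta^{J\alpha+N_{\rm g}-1}(1-\beta)^{2n\alpha+N_{\rm b}-1}\Lambda_0\,d\beta\cdot W_\beta(\phi)\,\mathrm{Dir}_\alpha(d\phi),\tag{8}$$

where $W_\beta(\phi)=\prod_t\phi_t^{N_t}\prod_{v\ge1}\Lambda_v\le1$.

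**Lemma 5.** *With probability $1-o(1)$, a document from the source is* typical*, meaning that:*

*(a) $Y_0\ge N/8$, and $Y_v\ge N/(8K)$ for all $v\ge1$;*

*(b) $N_{\rm b}\le4\lambda n$, $N_{\rm g}\le2\lambda J$ and $\sum_tN_t\le2\zeta\lambda J$;*

*(c) $|2y_0-\eta/2|\le\eta\Delta/4$ and $\sum_{v\ge1}Y_vy_v^2\le J\log d$;*

*(d) $\nu\big(\pi\notin[\tfrac12-3\Delta,\ \tfrac12-\Delta]\big)\le e^{-c_1\Delta^2n}$.*

*Proof.* By Chebyshev's inequality, the true values satisfy $\beta^*=(1+o_P(1))J/T$ and $\pi^*=1/2+O_P(n^{-1/2})$. Parts (a) and (b) follow from binomial concentration. Since $J\le\sqrt n$, we also have $N_{\rm b}=2\lambda n+O_P(\sqrt n)$.

For (c), we have $2y_0=\eta/2+O_P(J/n+\eta/\sqrt n)$, and this error is $o_P(\eta\Delta)$ by (5). Given $\theta^*$, the expectation of $\sum_{v\ge1}Y_vy_v^2$ is at most $K+N\beta^{*2}=K+o_P(1)$. Now apply Markov's inequality.

For (d), suppose that pair $i$ has $m_i$ private words. Let $M_i$ be the number of these assigned to its marked topic under the posterior that defines $\nu$. The $M_i$ are independent. Put $f_i=\mathbb E_\nu M_i-m_i/2$, so that

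$$\mathbb E_\nu\pi=\frac12+\frac{\sum_if_i}{2n\alpha+N_{\rm b}}.$$

Given the weights $x$, the background's private words are the first $N_{\rm b}$ terms of an independent, identically distributed sequence. Suppose we took $N'$ terms instead, where $N'$ is Poisson with mean $\lambda$ times the sum of the background weights. The pairs would then be independent copies of the pair in Section 3.1, giving $\sum_if_i=-n|B|+O_P(\sqrt n)$.

The two lengths differ by $O_P(\sqrt n)$. When a pair receives an extra word, its $f_i$ changes by at most its size in the longer document. Given the weights and the lengths, the pair containing any one word has expected size at most $1+2\max(N_{\rm b},N')\|\vartheta^*\|_2^2=O_P(1)$. The estimate for $\sum_if_i$ therefore holds for the actual document too. It follows that

$$\mathbb E_\nu\pi=\tfrac12-2\Delta+O_P(n^{-1/2}),$$

and the error is at most $\Delta/4$ with probability $1-o(1)$.

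With probability $1-o(1)$, the Poisson version at rate $2\lambda$ is longer than the actual document. The law of large numbers then gives $\sum_im_i^2\le Vn$. This is uniform in case (ii), where fourth moments are bounded.

Fix a document with these two properties. By Hoeffding's inequality, $\sum_iM_i$ is within $\alpha\Delta n/2$ of its mean, except with probability $2e^{-\alpha^2\Delta^2n/(2V)}$. Such a deviation moves the conditional mean of $\pi$ by at most $\Delta/4$.

Given the assignments, $\pi$ is Beta distributed, with parameters summing to at least $2n\alpha$. A Beta variable with parameter sum $s$ deviates from its mean by more than $t$ with probability at most $2e^{-2st^2}$ [Marchal and Arbel, 2017]. Taking $t=\Delta/4$ proves (d). □

### 3.3 Small hyperparameters select a large independent set

Let $S(\phi)=\{r:\phi_{r,1}\le u/100\}$. Call $\phi$ *good* if $\|F(\phi)\|\le u/1000$ and $|S(\phi)|\ge\mathrm{OPT}-d/400$. For a good $\phi$, the forms (6) imply that:

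- $S(\phi)$ is an independent set;
- every copy has weight at most $1.01u$;
- copies of vertices in $S(\phi)$ have weight at most $0.02u$;
- copies of vertices adjacent to $S(\phi)$ have weight at least $0.98u$.

The next lemma shows that $\phi$ is almost always good once the graph topics carry appreciable weight. Let $Z(\beta)=\int W_\beta\,d\mathrm{Dir}_\alpha$.

**Lemma 6.** *For a typical document and any $\beta\ge\eta^2$, we have $Z(\beta)\ge e^{-d^4/40}$. Conditionally on $\beta$ and $\vartheta$, the posterior probability that $\phi$ is not good is at most $e^{-2d}$.*

*Proof.* Put $\epsilon=(4/\beta)\sqrt{K/N}$. By (5), $d^{-O(1)}\le\epsilon\le d^{-C_0}$. Define the measure $\omega(d\phi)=\prod_{t\ne0}\phi_t^{\alpha-1}d\phi_t$.

If $\|F(\phi)\|\le d^2\epsilon$, every coordinate other than $\phi_0$ is at most $1.5u$, and so $\phi_0\ge1/4$. On this region, $\mathrm{Dir}_\alpha$ lies between one and four times the measure $\Gamma(J\alpha)\Gamma(\alpha)^{-J}\omega$.

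*Mass near an optimal solution.* Take a maximum independent set. Give its copies weight $0$ and all other copies weight $u$. Choose slacks in $\{0,u\}$ so that every form vanishes. Now increase each of these $J-1$ coordinates by an amount in $[\epsilon/4,\epsilon/2]$.

On the resulting box, $\|F\|\le\epsilon$, so $|\ell_v|\le\sqrt{K/N}$ for $v\ge1$. By (7) and Lemma 5(c),

$$\prod_{v\ge1}\Lambda_v\ge\exp\big(-\tfrac83(J\log d+K)\big)\ge d^{-4J}.$$

By Lemma 5(b), the anchors contribute a factor of at least $(\epsilon/4)^{2\zeta\lambda J}$. Every side of the box has $\omega$-mass at least $\epsilon/4$. The sides belonging to the $k\cdot\mathrm{OPT}$ copies that started at zero have mass at least $\epsilon^\alpha/4$. Hence

$$\int_{\rm box}W_\beta\,d\omega\ge d^{-5J}\,\epsilon^{\,J+2\zeta\lambda J-(1-\alpha)k\,\mathrm{OPT}}.\tag{9}$$

In particular, $Z(\beta)\ge e^{-O(d^3\log d)}\ge e^{-d^4/40}$.

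*Mass far from the constraints.* If $\|F(\phi)\|>d^2\epsilon$, then $\sqrt{Y_v}\,|\ell_v|>d^2/\sqrt8$ for some $v\ge1$. On the other hand, $\sqrt{Y_v}\,|y_v|\le\sqrt{J\log d}=o(d^2)$. By (7), $W_\beta(\phi)\le e^{-d^4/20}$. This region therefore has conditional probability at most $e^{-d^4/40}$.

*Mass near suboptimal solutions.* Since $d^2\epsilon\le u/1000$, it remains to consider the region where $\|F\|\le d^2\epsilon$ and $|S|<\mathrm{OPT}-d/400$. Fix the first copy of every vertex. Each of its other $k-1$ copies then lies in an interval of length $2d^2\epsilon$.

If the vertex is in $S$, this interval has $\omega$-mass at most $(2d^2\epsilon)^\alpha/\alpha\le d^6\epsilon^\alpha$. Otherwise the interval lies above $u/200$, and its mass is at most $400d^2\epsilon/u\le d^6\epsilon$. Integrating out a first copy or a slack contributes a factor of at most $1/\alpha$. As $(k-1)d\ge J-k$, the whole region has $\omega$-mass at most

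$$d^{6J}\,\epsilon^{\,J-k-(1-\alpha)k(\mathrm{OPT}-d/400)}.\tag{10}$$

Divide (10) by (9), and use $J\le2d^3$ and $\zeta\lambda\le(1-\alpha)/4000$. The conditional probability of the region is at most

$$4d^{22d^3}\epsilon^{(1-\alpha)d^3/400-d^2-4\zeta\lambda d^3}\le4\big(d^{22}\epsilon^{(1-\alpha)/1000}\big)^{d^3}\le4d^{-d^3}.$$

The two probabilities sum to less than $e^{-2d}$. □

### 3.4 Bias moves the posterior onto the graph topics

The true weight of the graph topics is about $J/T$, which is far below $\eta^2$. The posterior nevertheless gives them the weight that Lemma 6 requires.

**Lemma 7.** *For a typical document, the posterior probability that $\beta<\eta^2$ is at most $e^{-2d}$.*

*Proof.* Integrate $\phi$ out of (8), leaving the factor $Z(\beta)\le1$. We compare unnormalized masses.

Suppose that $\beta<\eta^2\le\eta\Delta/4$ and $\pi\le1/2-\Delta$. Then $2\ell_0\le\eta/2-3\eta\Delta/4$, so Lemma 5(c) gives $y_0-\ell_0\ge\eta\Delta/4$. By (7),

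$$\Lambda_0\le e^{-N\eta^2\Delta^2/256}\le e^{-c_1\Delta^2n}.$$

The other factors multiplying $\nu(d\vartheta)\,d\beta$ are at most one. Together with Lemma 5(d), this shows that the event $\beta<\eta^2$ has mass at most $2e^{-c_1\Delta^2n}$.

To bound the total mass from below, take $\pi\in[1/2-3\Delta,1/2-\Delta]$, an event of $\nu$-probability at least $1/2$. The equation $\ell_0=y_0$ has the solution

$$\beta_\pi=\frac{2y_0-\eta\pi}{1-\eta\pi}\in\big[\tfrac34\eta\Delta,\ \tfrac72\eta\Delta\big].$$

For $\beta\in[\beta_\pi,\beta_\pi+N^{-1/2}]$, we have $\eta^2\le\beta\le4\eta\Delta$ and $\Lambda_0\ge e^{-1/3}$. By Lemma 5(b) and (5),

$$(1-\beta)^{2n\alpha+N_{\rm b}-1}\ge e^{-16(1+2\lambda)\eta\Delta n}\ge e^{-c_1\Delta^2n/2}.$$

The power of $\beta$ in (8) is at least $e^{-O(d^3\log d)}$, and $Z(\beta)\ge e^{-d^4/40}$ by Lemma 6. The total mass is therefore at least $e^{-c_1\Delta^2n/2-d^4}$. Since $\Delta^2n\ge d^{2C_0+4}$, the ratio of the two masses is at most $e^{-2d}$. □

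### 3.5 Inference is NP-hard for typical documents

*Proof of Theorem 3.* It is NP-hard to distinguish satisfiable 3-CNF formulas from those in which at most a $0.9$ fraction of the clauses can be satisfied [Håstad, 2001]. Take such a formula with $q$ clauses. By repeating it, we may assume that $q$ is a large multiple of 20.

Form the usual graph, with a triangle for each clause and edges between contradictory literals. Its independence number is the largest number of simultaneously satisfiable clauses. Add an independent set $R$ of $0.95q$ new vertices, each joined to all of the old ones. Let $H$ be the result, so that $d\le4q$. Then $\mathrm{OPT}=q$ in the satisfiable case, and $\mathrm{OPT}=0.95q$ in the other.

Construct the topics of Section 3.2 and draw a document from the source. This takes polynomial time, and the document is typical with probability $1-o(1)$. For a typical document, Lemmas 6 and 7 show that $\beta\ge\eta^2$ and $\phi$ is good, with posterior probability at least $1-e^{-d}$.

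*Sampling.* From a rounded sample, read off the vertices with $\theta_{r,1}\le u\beta/10$. When $\beta\ge\eta^2$ and $\phi$ is good, this set is independent and contains $S(\phi)$, because the rounding error is exponentially smaller than $u\beta$.

In the satisfiable case, a weak sampler therefore yields an independent set of size at least $0.99q$ with probability at least $0.01-o(1)$. In the other case no such set exists. Checking the output and repeating the experiment decides the instance.

*Estimation.* Let $\mathcal G$ be the set of graph topics, and let $\mathcal R$ be the set of copies of vertices in $R$. Put $\tau=qku\in[1/16,1]$, and let $\phi$ be good.

In the satisfiable case, $|S(\phi)|>|R|$, so $S(\phi)$ consists of old vertices. Every vertex of $R$ is adjacent to it, and hence $\phi(\mathcal R)\ge0.9\tau$. In the other case, $|S(\phi)|\ge0.94q$. Then $S(\phi)$ lies in $R$ and omits at most $0.01q$ of its vertices, and hence $\phi(\mathcal R)\le0.04\tau$.

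Multiply these inequalities by $\beta$ and take posterior expectations. For $\mu=\mu_\alpha(\mathbf w)$ we have $\mu(\mathcal G)\ge\eta^2/2$, while the exceptional event contributes at most $e^{-d}=o(\eta^2)$. It follows that the statistic

$$\sqrt{\mu(\mathcal R)}-\tfrac12\sqrt{\tau\,\mu(\mathcal G)}$$

is at least $\eta/25$ in the satisfiable case, and at most $-\eta/25$ in the other.

For every set $\mathcal A$ of topics, $|\sqrt{\hat\mu(\mathcal A)}-\sqrt{\mu(\mathcal A)}|\le h(\hat\mu,\mu)$. An estimator with error $\eta^2/2500$ therefore recovers the sign of the statistic with probability at least $2/3-o(1)$, which decides the instance.

Both parts of the theorem now hold with $c=\eta^2\min\{1/2500,\ \zeta\lambda\}$. □

**Corollary 8.** *Suppose that $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix $\alpha>0$ and a source $G$. The following are equivalent.*

1. *For all constants $\epsilon,C>0$, there is a polynomial-time estimator with error $\epsilon$ for arbitrary topics and documents of length $N\le CT$.*
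2. *Either $\alpha\ge1$ or $G=\Gamma_\alpha$.*

*Proof.* If $\alpha\ge1$, the density (1) is log-concave. As Sontag and Roy [2011] observed, it can then be approximately sampled in polynomial time [Lovász and Vempala, 2006], and we average polynomially many samples. If $G=\Gamma_\alpha$, apply Corollary 2 with $D=0$. Theorem 3 excludes every other case. □

## 4 Discussion

We have shown that, for $\alpha<1$, the accuracy attainable on natural documents is limited by the error in the prior. A discrepancy of $\delta$ in the hyperparameter permits error $O(\delta^2)$ and makes error $c_\alpha\delta^2$ NP-hard. Random documents, linear length and anchor words do not remove this barrier, even in combination.

The exponent $1/2$ in Theorem 3 cannot be improved by a reduction that, like ours, reads its answer from one posterior sample per document. If $\delta=o(T^{-1/2})$, the two Dirichlet laws have divergence $O(T\delta^2)=o(1)$. A document and a posterior sample are then jointly within $o(1)$ in total variation of a document and its true proportions. The latter can be generated without doing any inference.

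In related work, Arora et al. [2016] recover sparse topic proportions from generated documents when the topics are well conditioned. This is consistent with our results, since the hard structure in our instances belongs to the misspecified posterior and is absent from the true proportions. Maennel [2020] gives exact formulas for LDA marginals, at a cost exponential in the document length. Owhadi et al. [2015] show in a general statistical setting that posteriors can be very sensitive to small misspecification. Theorem 1 limits such sensitivity for the LDA posterior mean, while Theorem 3 shows that a small statistical effect can have a large computational one.

Several ingredients of our proofs come from earlier work. Using the sparsity of the Dirichlet prior to encode a combinatorial problem is due to Sontag and Roy [2011]. Equation (2) is an elementary identity, and is the exact leave-one-out form of the collapsed update of Asuncion et al. [2009]. Truncating an exact recursion is the standard correlation decay method [Weitz, 2006]. Our main contribution is Theorem 3, together with the matching dependence on $\delta$ in Theorem 1.

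Our results leave several questions open. The topics in the reduction are chosen adversarially, and its polynomial has very large degree, so it does not predict the running time on any particular corpus. It would be interesting to know whether misspecification also causes hardness for random topics, or for topics fitted to the misspecified data. On the algorithmic side, the exponent in Corollary 2 grows with $N/T$ unless the topics are separable. We have not determined the complexity of sampling for long documents under an exactly correct prior.
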